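# One Reading Order Is Enough: Task Cascades Compete with Fully Adaptive Document Readers

Claude

*Autonomous unpublished manuscript*

## Abstract

A task cascade reorders a document once, shows a cheap model longer and longer prefixes, and stops when a confidence threshold is crossed. An adaptive reader has more freedom, since it chooses each passage in light of everything it has read. We ask how much that freedom can save.

For a binary operation whose chunks are independent given the answer, and a proxy that reports exact posteriors, it saves at most an **absolute constant factor**. Every adaptive reader is matched by a randomized cascade with no more false positives, no more false negatives, and at most a constant times the expected cost under each class. The constant does not depend on the number of chunks, their lengths or distributions, the oracle's price, the caching discount, or the accuracy. In statistical terms, sequential binary hypothesis testing with heterogeneous single-use experiments has a constant adaptivity gap at exactly equal error.

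We also give a polynomial-time restructuring algorithm. Its single order serves every accuracy target and class prior, with error within a factor $1+\delta$ and cost within a factor $O(\delta^{-3}\log(1/\delta))$ of any reader.

## 1 Introduction

When a database evaluates a natural-language filter with an LLM, it pays for every token the model reads. Shankar, Zeighami and Parameswaran [1] reduce this cost with *task cascades*. Their system moves useful chunks to the front of each document, then runs a cheap proxy on fractions of the result, with one confidence threshold per class. Unresolved documents go to an expensive oracle. Consider the following workload.

**Example 1 (Incident Reports).** An analyst asks of each report in an archive, *"Did this incident affect customers?"* The timeline, the logs and the support thread each carry some evidence. If the timeline hints that customers were affected, the support thread may be the best place to confirm it. If it hints otherwise, the logs may be better. An agent can make this choice after reading the timeline, but a cascade has already fixed its order.

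**Prior Work and Limitations.** Shankar et al. show that finding the best cascade is NP-hard and evaluate a heuristic. Even the best cascade, however, might be far worse than an agent, in which case no optimizer could repair the design. Existing theory does not rule this out. The classical theory of experiment design [4, 5] lets experiments be repeated and sends the error to zero. A passage yields its evidence only once, and users ask for targets such as 90%. Constant gaps for single-use tests are known when the goal is to evaluate a halfspace *exactly* [7, 8], which leaves out the tradeoff between cost and accuracy.

**Fix the Order, Adapt the Stopping Point.** We show that, up to a constant factor, the only adaptivity needed is in deciding when to stop. This holds along the entire cost–accuracy curve.

**Challenges.** First, a passage may be worthless alone and decisive in combination, so greedy covering arguments do not apply. Second, a reader may stop while still uncertain because the remaining evidence is too expensive, so there is no fixed amount of evidence to collect. Third, a reader's advantage may come entirely from rare, decisive passages. A simulation that fails with small probability can lose all of that advantage, and we allow no loss in accuracy.

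Our contributions are:

1. We prove that cascades match both error rates of any adaptive reader at a constant factor in cost (Theorem 1).
2. We give an explicit order and set of fractions that are competitive at all accuracy targets at once (Theorem 2).
3. We show that the constant bound fails for dependent chunks and for many classes (Proposition 3).

Section 2 sets up the problem. Section 3 constructs the cascade, Section 4 gives the restructuring algorithm, and Section 5 marks the limits of both. Section 6 covers related work.

## 2 Problem Setup and Approach

### 2.1 Setup

**Problem Setting.** Let $Y\in\{0,1\}$ be the oracle's answer on a random document, with both values possible. The document has $n$ chunks. Chunk $i$ has a known length $c_i>0$ and content $Z_i$ in a finite set. Given $Y=y$, the contents are independent with known laws $P_{i,y}$. We write $c(H)=\sum_{i\in H}c_i$.

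These laws may depend on free side information, such as embeddings. Our results then apply to each value of that information, and the guarantees average.

**Confidence Scores.** The *evidence* in chunk $i$ is $X_i=\ln\big(P_{i,1}(Z_i)/P_{i,0}(Z_i)\big)$. The *score* $S_H$ of a set $H$ is the prior log-odds plus $X_H=\sum_{i\in H}X_i$. After reading $H$, the proxy reports the posteriors $p_1(S_H)$ and $p_0(S_H)$, where $p_1(s)=1/(1+e^{-s})=1-p_0(s)$.

**Readers and Cascades.** A **reader** is any strategy, possibly randomized, that reads chunks one at a time and eventually answers or calls the oracle. It may compute anything from what it has read, so it can also simulate any surrogate operation.

A **cascade** consists of prefixes $\varnothing=H_0\subset H_1\subset\dots\subset H_k$ of one order, together with thresholds $\tau_j^0,\tau_j^1$. It stops at the first $j$ with $p_a(S_{H_j})\ge\tau_j^a$ for some $a$, and answers $a$ (ties go to $0$). If there is no such $j$, it calls the oracle.

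A **prefix plan** also has fixed prefixes, but may stop and answer by any deterministic rule that depends on the contents read so far. If a construction repeats a prefix, we merge the two tasks, which only lowers the cost.

**Cost Model.** Let $o>0$ be the length of the operation prompt and $R>0$ the price of the oracle. A reader pays $o$ once and $c_i$ once for each chunk it reads. A cascade or prefix plan pays $o+c(H_j)$ for *every* task $j\ge1$ that it runs. Both pay $R$ for an oracle call. Prefix caching only lowers the cascade's bill, so our upper bounds hold for every caching discount.

**Problem Statement.** Let $\mathrm{err}_y$ and $\mathrm{Cost}_y$ be the error probability and expected cost given $Y=y$, and let $\mathrm{perf}=(\mathrm{err}_0,\mathrm{err}_1,\mathrm{Cost}_0,\mathrm{Cost}_1)$. Given a reader, we seek a cascade with no larger errors and comparable costs. We allow a *mixture* of cascades, drawn before the document is read.

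### 2.2 Overview of Our Approach

We build the order one block at a time, while tracking the value of the best adaptive continuation. Each block either lets a constant fraction of the remaining documents stop at no loss, or lowers that value by a constant fraction of the block's budget. The first kind of progress controls the cost, and the second pays for it.

The following standard lemma (cf. [2, 3]) lets us work with weighted objectives and arbitrary stopping rules.

**Lemma 1.** *Let $\Pi$ be a set of prefix plans and $v\in\mathbb R^4$. Suppose that for every strictly positive $\omega\in\mathbb R^4$, some plan in $\Pi$ has $\omega\cdot\mathrm{perf}\le\omega\cdot v$. Then a mixture of at most five cascades, each using the prefixes of a plan in $\Pi$, has $\mathrm{perf}\le v$ coordinatewise.*

*Proof.* Up to scaling, $\omega\cdot\mathrm{perf}$ is expected cost plus expected error penalty under some prior. Fix the prefixes. At each task, the optimal cost-to-go is a minimum of nonnegative affine functions of the posterior. The expected penalty for answering $a$, minus the cost-to-go, is therefore convex and nonnegative, and it vanishes at $p_a=1$. Its zero set is an interval containing that endpoint. So a threshold rule is optimal. A change of prior only shifts scores, so this rule is a cascade.

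Cascades have finitely many performance vectors. If no mixture were below $v$, a hyperplane with nonnegative normal would strictly separate $v$ from them. Perturbing the normal to be positive contradicts the hypothesis. Carathéodory's theorem gives the bound of five. ∎

## 3 Cascade Construction

**Theorem 1.** *There is an absolute constant $K$ such that, for every instance and every reader $\sigma$, some mixture $\pi$ of at most five cascades satisfies*
$$\mathrm{err}_y(\pi)\le \mathrm{err}_y(\sigma)\quad\text{and}\quad \mathrm{Cost}_y(\pi)\le K\cdot\mathrm{Cost}_y(\sigma)\qquad\text{for }y=0,1.$$

In particular, accuracy, precision and recall are all preserved.

To prove the theorem, fix any prior and a penalty $\lambda_y>0$ for erring when $Y=y$. By Lemma 1, it suffices to find a prefix plan with
$$\mathbb E[\text{cost}]/K+\mathbb E[\text{penalty}]\ \le\ \min_{\text{readers}}\mathbb E[\text{cost}+\text{penalty}].\tag{1}$$

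We make two simplifications. First, we treat the oracle as one more chunk, with length $R$ and content $Y$, and require plans to answer by their last prefix. The first task containing that chunk can afterwards be replaced by an oracle call. Second, we assume that every content has positive probability under both labels. The general case, including the oracle chunk, follows by continuity, because there are finitely many plans and deterministic readers.

### 3.1 A Discounted Potential

A *state* $(H,s)$ consists of the set read and its score. Answering $a$ has expected penalty $\ell_a(s)=\lambda_{1-a}\,p_{1-a}(s)$, which is a martingale as chunks are read. For $t\ge0$, let
$$\varphi_t(c)=c-\tfrac12\min(c,t),$$
so that the first $t$ tokens are half price. Define
$$U_t(H,s)=\min\ \mathbb E\big[\varphi_t(\text{length read})+\text{penalty}\big],\qquad G^a_t=\ell_a-U_t\ge0,$$
where the minimum is over readers that start at $(H,s)$ and use chunks outside $H$. Fix a deterministic minimizer at each state and call it the *$t$-optimal reader*. A state is *$t$-settled* if $G_t^a=0$ for some $a$. The right side of (1) equals $o+U_0(\varnothing,S_\varnothing)$.

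**Lemma 2.** *Let $0\le t\le T$.*

*(a) The functions $G_t^0$, $G_t^0/p_0$ and $G_t^0/p_1$ are nondecreasing in $s$. With $G_t^1$ in place of $G_t^0$, they are nonincreasing.*

*(b) If $B\cap H=\varnothing$, then $U_t(H,s)\ge\mathbb E\,U_t(H\cup B,s+X_B)$.*

*(c) At a state that is not $t$-settled, the $t$-optimal reader starts with some chunk $i$, and $U_t(H,s)\ge c_i/2+\mathbb E\,U_t(H\cup\{i\},s+X_i)$.*

*(d) At any state where a $t$-optimal reader stops and answers $a$, we have $G^a_t\le t/2$.*

*(e) $U_t-U_T\ge\frac12(T-t)\Pr[\text{the $t$-optimal reader reads more than }T]\ge0$.*

*Proof.* (a) $U_t$ is concave in $p_1$. So $G^0_t$ is convex and nonnegative in $p_1$, and it vanishes at $p_1=0$. Hence $G_t^0$ and $G_t^0/p_1$ are nondecreasing. So is $G_t^0/p_0$, because $p_0$ decreases. The case of $G_t^1$ is symmetric.

(b) After $B$ is revealed, run the old optimal reader and look up chunks of $B$ for free. This costs no more, since $\varphi_t$ is increasing.

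(c) Stopping is not optimal, and $\varphi_t(c_i+c)\ge c_i/2+\varphi_t(c)$.

(d) The reader could have continued at no more than full price. So $\ell_a\le U_0\le U_t+t/2$ at that state.

(e) Evaluate the $t$-optimal reader under $\varphi_T$. ∎

For any function $g$ of the next state, Bayes' rule gives $\mathbb E[g/p_y(\text{next})\mid Y=y]=\mathbb E[g]/p_y(s)$. Parts (b) and (c) therefore imply the following.

> **(★)** Given $Y=y$, the quantity $G_t^a/p_y$ does not decrease in expectation when any unread chunk is read. For the chunk $i$ in (c), it increases in expectation by at least $c_i/2$.

### 3.2 Spreading and Replay

Fix a set $H$, a budget $T>0$, and an event $\mathcal A$ of positive probability determined by the contents of $H$. The event $\mathcal A$ describes the documents still in the cascade. In Sections 3.2 and 3.3, all probabilities are conditional on $\mathcal A$, and $\Pr_y$ conditions further on $Y=y$. Let $\varepsilon=2^{-24}$.

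We first read a block that spreads the scores more widely than any affordable further reading is likely to. For independent copies $X_i,\tilde X_i$ under $\Pr_y$, define
$$v_i(w)=\mathbb E\min\{1,(X_i-\tilde X_i)^2/w^2\}\quad(w>0),\qquad v_i(0)=\Pr[X_i\ne\tilde X_i].$$
We use Esseen's concentration inequality [12]: there is an absolute constant $C_0$ such that a sum of independent variables $X_i$ lies in any given interval of length $w>0$ with probability at most $C_0\big(\sum_i v_i(w)\big)^{-1/2}$. Put $Q=(4C_0/\varepsilon)^2$.

**Lemma 3 (Spreading).** *For each $y$, there are $w\ge0$ and a set $B$ disjoint from $H$, with $c(B)\le(Q+1)T/\varepsilon$, such that:*

*(i) for every fixed $H'\supseteq H\cup B$, two independent copies of $S_{H'}$ under $\Pr_y$ differ by less than $2w$ with probability at most $\varepsilon$;*

*(ii) $v_i(w)\le\varepsilon c_i/T$ for every $i\notin H\cup B$ with $c_i\le T$.*

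*Proof.* Consider only chunks $i\notin H$ with $c_i\le T$. Let $I_\ge(w)$ contain those with $v_i(w)\ge\varepsilon c_i/T$, and let $I_>(w)$ contain those with strict inequality. Set $f(w)=\sum_{i\in I_\ge(w)}v_i(w)$.

If $f(0)<Q$, take $w=0$ and $B=I_\ge(0)$.

Otherwise, note that each $v_i$ is continuous, nonincreasing and tends to $0$. So there is a largest $w$ with $f(w)\ge Q$, and by maximality $\sum_{i\in I_>(w)}v_i(w)\le Q$. Choose $I_>(w)\subseteq B\subseteq I_\ge(w)$ with $Q\le\sum_{i\in B}v_i(w)\le Q+1$.

In both cases, (ii) and the length bound hold. Part (i) is vacuous if $w=0$. If $w>0$, condition on everything outside $B$ and apply Esseen's inequality to four intervals of length $w$. ∎

Let $H^+$ be $H$ together with the blocks for both labels. Fix $y$, its width $w$, and a set $H'\supseteq H^+$. Call a deterministic strategy *affordable* if it starts from $(H',S_{H'})$, reads only chunks of length at most $T$, and reads at most $2T$ in total.

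Draw two independent documents from $\Pr_y$, a *real* one and a *ghost*. Run an affordable strategy on the ghost, so that it picks chunks $i_1,\dots,i_N$, and replay the same chunks on the real document. Let $S^j$ and $\tilde S^j$ be the real and ghost scores after $j$ steps, and let $D_j=\tilde X_{i_j}-X_{i_j}$. The *break time* $b$ is the first $j\le N$ with
$$|D_1+\dots+D_{j-1}|+|D_j|>2w,$$
and $b=\infty$ if there is none. A document that starts at least $2w$ ahead in score remains weakly ahead at every step $j<b$.

**Lemma 4 (Replay).** *Let $\eta\ge2^{-10}$.*

*(i) Suppose $\Pr_y[E]\ge\eta$ for a set $E$ of documents. Then, with probability at least $\eta^2/4$, both documents lie in $E$, $b=\infty$, and $S^0\ge\tilde S^0+2w$. The same holds with $S^0\le\tilde S^0-2w$.*

*(ii) Suppose the strategy ends with $G^a_t\le g$ with $\Pr_y$-probability at least $\eta$. Then some fixed set $B$ with $c(B)\le2T$ has $\Pr_y[G_t^a(H'\cup B,S_{H'\cup B})\le g]\ge\eta^2/4$.*

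*Proof.* (i) Given the past, $D_j$ is symmetric, so the terms $D_j\mathbf 1[|D_j|\le w]$ are martingale differences. A break requires that some $|D_j|>w$, or that a partial sum of these terms exceeds $w$ in absolute value. A union bound and Kolmogorov's maximal inequality give
$$\Pr[b<\infty]\le\mathbb E\sum_{j\le N}v_{i_j}(w)\le2\varepsilon.$$
When $w=0$, the union bound alone suffices.

By symmetry, with probability at least $\eta^2/2$, both documents lie in $E$ and $S^0\ge\tilde S^0$. Removing breaks and the event $|S^0-\tilde S^0|<2w$ loses at most $3\varepsilon\le\eta^2/4$. The other direction is identical.

(ii) Let $E$ be the event in the hypothesis. Apply (i) with the real document behind if $a=0$, and ahead if $a=1$. By Lemma 2(a), the real document then also ends with $G_t^a\le g$. The ghost is independent of the real document, so by averaging we can fix the ghost. Let $B$ be its path. ∎

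### 3.3 Choosing One Block

**Lemma 5.** *Let $\kappa=2^{-25}$, $M=2(Q+1)/\varepsilon+4$ and $t=\kappa T$. There is a set $B$ disjoint from $H$, with $c(B)\le MT$, for which one of the following holds.*

- ***Exit:*** *the state $(H\cup B,S_{H\cup B})$ is $t$-settled with probability at least $\kappa$.*
- ***Gain:*** *$\mathbb E\big[U_t(H,S_H)-U_T(H\cup B,S_{H\cup B})\big]\ge\kappa T$.*

*Proof.* The block will consist of $H^+\setminus H$ and at most two ghost paths, which gives the length bound. By Lemma 2(b), it suffices to establish Gain starting from any intermediate set.

**Step 1: Reach states where little value remains.** Run the $t$-optimal reader from $(H^+,S_{H^+})$. If it reads more than $T$ with probability at least $1/2$, then Lemma 2(e) gives Gain with $B=H^+\setminus H$.

Otherwise, there are $y$ and $a$ such that, with probability at least $1/8$, $Y=y$ and the reader answers $a$ after reading at most $T$. In particular, $\Pr[Y=y]\ge1/8$. By symmetry between the labels, assume $a=0$. The value of $y$ remains arbitrary.

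Cut the reader off just before it would exceed $T$. By Lemmas 2(d) and 4(ii), we can extend $H^+$ by one path to a fixed set $H'$ for which the event
$$\Lambda=\{G^0_t(H',S_{H'})\le t/2\}$$
has $\Pr_y[\Lambda]\ge2^{-8}$.

**Step 2: Try to settle them.** From $H'$, repeatedly read the first chunk of the $t$-optimal reader of the *current* state. Halt when the state is $t$-settled, when at least $T$ has been read, or when the next chunk is longer than $T$. In the last case, call the run *blocked*. This strategy is affordable.

Suppose it ends settled with $\Pr_y$-probability at least $2^{-9}$. Then, for some $a'$, it ends with $G_t^{a'}=0$ with probability at least $2^{-10}$. Lemma 4(ii) gives Exit, since $2^{-22}\Pr[Y=y]\ge\kappa$.

Otherwise, let $E$ be the event that $\Lambda$ holds and the run ends unsettled. Then $\Pr_y[E]\ge2^{-9}$.

**Step 3: Transfer the value of a long run.** Replay the strategy of Step 2. Write $F_t=G_t^0/p_y$ and $F_T=G_T^0/p_y$, and let $\tau=\min(b,N)$. Let $J$ be the event that the real document lies in $\Lambda$ and $S^0\ge\tilde S^0+2w$. This event is determined before the replay starts.

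By (★), optional stopping and $F_t\ge0$,
$$\mathbb E[\mathbf 1_JF_t(\text{ghost}_\tau)]\ge\tfrac12\,\mathbb E[\mathbf 1_J\cdot(\text{length read by step }\tau)].$$
By Lemma 2(e), $F_T\ge F_t$ everywhere, and $F_T\ge F_t+(T-t)/2$ where a run is blocked. By Lemma 4(i), with probability at least $2^{-20}$, the event $J$ holds, $b=\infty$, and the ghost either reads at least $T$ or is blocked. Hence
$$\mathbb E[\mathbf 1_JF_T(\text{ghost}_\tau)]\ge2^{-21}(T-t).\tag{2}$$

We claim that the real document does at least as well:
$$\mathbb E[\mathbf 1_JF_T(\text{ghost}_\tau)]\le\mathbb E[\mathbf 1_JF_T(\text{real}_\tau)].\tag{3}$$
On $J\cap\{b=\infty\}$, the real score is weakly ahead, and Lemma 2(a) gives the inequality pointwise.

Breaks are rare, but they may carry all of the value in (2), so we cannot discard them. Fix $j$ and condition on both documents through step $j-1$, on a history where $J$ holds, $j\le N$ and $b\ge j$. Then $i=i_j$ is determined and $\tilde S^{j-1}\le S^{j-1}$. The pair $(X_i,\tilde X_i)$ is exchangeable, and swapping it leaves the event $\{b=j\}$ unchanged. Suppressing the read set, which is common to both documents,
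$$\mathbb E\big[\mathbf 1_{b=j}F_T(\tilde S^{j-1}+\tilde X_i)\big]\le\mathbb E\big[\mathbf 1_{b=j}F_T(S^{j-1}+\tilde X_i)\big]=\mathbb E\big[\mathbf 1_{b=j}F_T(S^{j-1}+X_i)\big].$$
Summing over $j$ proves (3).

By (★), continuing the real document from step $\tau$ to step $N$ cannot decrease the right side of (3). Neither can enlarging $J$ to the event that the real document lies in $\Lambda$. Now fix the ghost by averaging, and let $H''$ be $H'$ together with its path. Then
$$\mathbb E[\mathbf 1_\Lambda G^0_T(H'',S_{H''})]=\Pr[Y=y]\cdot\mathbb E_y[\mathbf 1_\Lambda F_T(H'',S_{H''})]\ge2^{-24}(T-t).$$

Outside $\Lambda$, the expected change from $U_t$ at $H'$ to $U_T$ at $H''$ is nonpositive, by Lemma 2(b) and (e). On $\Lambda$, we use that $\ell_0$ is a martingale. This gives
$$\mathbb E[U_t(H',S_{H'})-U_T(H'',S_{H''})]\ge\mathbb E\big[\mathbf 1_\Lambda\big(G_T^0(H'',S_{H''})-G^0_t(H',S_{H'})\big)\big]\ge2^{-24}(T-t)-\tfrac t2\ge\kappa T.$$
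So Gain holds with $B=H''\setminus H$. ∎

### 3.4 Assembling the Cascade

> **Algorithm 1: Cascade Assembly**
>
> Start with $H=\varnothing$, $t=o$, and all documents running. While some document is running:
>
> 1. Apply Lemma 5 to the running documents with $T=t/\kappa$. Add its block to $H$, and make $H$ the next prefix.
> 2. If Gain holds, call this a *gain round* and set $t\leftarrow T$. Otherwise, call it an *exit round*.
> 3. Stop every $t$-settled document with its best answer.

*Proof of Theorem 1.* Let $T_j$ be the budget of round $j$, let $u_j$ be the probability of running that round, and put $x_j=u_jT_j$. Consider the potential
$$\Phi=\mathbb E[\text{penalty};\ \text{stopped}]+\mathbb E[U_t;\ \text{running}]\ge0.$$
Initially $\Phi\le U_0(\varnothing,S_\varnothing)$. Stopping settled documents leaves $\Phi$ unchanged. An exit round does not increase $\Phi$, and it has $u_{j+1}\le(1-\kappa)u_j$. A gain round lowers $\Phi$ by at least $\kappa x_j$.

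The probability space is finite, so positive values of $u_j$ are bounded below. Hence there are finitely many rounds of each kind. At termination,
$$\Delta:=U_0(\varnothing,S_\varnothing)-\mathbb E[\text{penalty}]\ \ge\ \kappa\sum_{\text{gain rounds}}x_j.$$

Within a maximal run of exit rounds, $x_j$ decays by a factor of at least $1-\kappa$ per round. The run's first term is $o/\kappa$ if it opens the cascade. Otherwise it is at most $1/\kappa$ times the term of the preceding gain round. Therefore
$$\sum_jx_j\le\frac{o}{\kappa^2}+\Big(1+\frac1{\kappa^2}\Big)\frac\Delta\kappa.$$

Each task pays for its whole prefix, so the expected cost is at most $(M+1)\sum_{i\le j}u_jT_i$. Suppose rounds $i,\dots,j-1$ include $e$ exit rounds and $g$ gain rounds. Then $u_jT_i\le(1-\kappa)^ex_i$ and $u_jT_i=\kappa^gx_j$. One of $e$ and $g$ is at least $(j-i)/2$, so
$$u_jT_i\le(1-\kappa)^{(j-i)/2}(x_i+x_j).$$
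Summing, the expected cost is at most $\frac{4(M+1)}{\kappa}\sum_jx_j\le K(o+\Delta)$ for an absolute constant $K$. This is (1). ∎

## 4 Document Restructuring

Algorithm 1 consults optimal readers, and its order depends on the penalties. In [1], by contrast, documents are restructured once, before any thresholds are chosen. We show that this separation is sound if a small relative increase in error is allowed.

**Scoring Chunks by Evidence.** In this section, every chunk content has positive probability under both labels, and the oracle is again a separate fallback. For $\beta\in[0,1]$, define
$$h_i^y(\beta)=1-\sum_zP_{i,y}(z)^{1-\beta}P_{i,1-y}(z)^\beta.$$
This function is concave and nonnegative, and it vanishes at $0$ and $1$. At $\beta=1/2$ it is the squared Hellinger distance, for either $y$. Smaller values of $\beta$ give more credit to very strong evidence for $y$.

> **Algorithm 2: Restructuring** (parameter $0<\delta\le1/8$)
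>
> Set $m=4\ln(24/\delta^2)$, $L=1+2m/\delta^2$, $T_j=2^jo$ and $H_0=\varnothing$. For $j=1,2,\dots$, while $T_j<R$:
>
> 1. Let $I_y(\beta)=\{i\notin H_{j-1}:\ c_i\le T_j,\ h^y_i(\beta)\ge\delta^2c_i/(2T_j)\}$.
> 2. If $c(I_0(1/2))\le LT_j$, call stage $j$ *poor* and set $B_j=I_0(1/2)$.
> 3. Otherwise, call it *rich*. For each $y$, let $\beta_y$ be the largest $\beta\in\{1/4,1/8,\dots\}$ with $c(I_y(\beta))\le LT_j$. Put into $B_j$ all of $I_y(\beta_y)$, and a subset of $I_y(2\beta_y)$ with length in $(LT_j,(L+1)T_j]$.
> 4. Set $H_j=H_{j-1}\cup B_j$.

Since $h_i^y(\beta)\le\beta\,\mathrm{KL}(P_{i,y}\|P_{i,1-y})$, the search for $\beta_y$ ends after a number of halvings that is polynomial in the input length. So the algorithm uses polynomially many arithmetic operations and square roots. It sees neither the prior nor the accuracy target.

**Theorem 2.** *For every prior, and every reader with error probability $e$ and expected cost $C$, some mixture of threshold settings on the prefixes of Algorithm 2 has error at most $(1+6\delta)e$ and expected cost $O(\delta^{-3}\log(1/\delta))\cdot C$.*

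Thus a change of accuracy target requires new thresholds but no new restructuring. Rescaling $\delta$ gives the form stated in the abstract.

The idea is that after a poor stage, no reader within that budget can learn much more. In a rich stage, the block is likely to supply more evidence than such a reader finds elsewhere. The proof is in Appendix A.

## 5 Limits of a Fixed Order

**Proposition 3.** *Let $d\ge8$ be a power of two. There is an instance on which a reader has zero error and cost $1+\log_2d$, while every mixture of prefix plans with error at most $1/4$ costs at least $d/32$. The instance can be taken to have $d$ classes and conditionally independent chunks, or two classes and dependent chunks.*

*Proof.* Choose a uniform leaf of a complete binary tree with $d$ leaves. Each internal node has a unit-length chunk that says whether the leaf lies in its left subtree, its right subtree, or neither. Let $o=1$ and $R=d$. The label is either the leaf itself or the indicator that it is a left child. A reader walks down the tree.

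A plan that neither reads the leaf's parent nor calls the oracle cannot tell the leaf from its sibling. So it must do one of these with probability at least $1/2$. The parent is uniform among $d/2$ chunks, so it lies in the first $d/8$ positions with probability at most $1/4$. The plan therefore pays at least $d/8$ with probability at least $1/4$. ∎

**Scope of the Results.** Our theorems assume known chunk distributions and an exact Bayesian proxy. They do not address estimation from a development set. Theorem 1 is an existence result, and its constant is very large. Its content is that the gap stays bounded as documents grow and targets tighten. For binary operations with known distributions, an unbounded advantage for adaptive retrieval must come from dependence between passages or from an imperfect proxy.

## 6 Related Work

We discuss cascades, sequential testing, and adaptivity gaps in turn.

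**Cascades and Early Stopping.** The architecture we analyze is due to Shankar et al. [1]. Streeter [14] gives approximation algorithms for cascades under restricted accuracy constraints. Bansal, Huang and Zhu [15] obtain the optimal factor 4 for the correlated Pandora's problem. Both allow correlations but compete with the best fixed order, whereas we assume conditional independence and compete with all adaptive strategies. Recent systems explore both fixed-order stopping [16] and adaptive evidence search [17].

**Sequential Testing.** The optimality of threshold rules for a fixed stream goes back to [2, 3]. Chernoff [4] and Naghshvar and Javidi [5] study the choice among repeatable experiments as the error vanishes. Li et al. [6] study the corresponding problem for heterogeneous LLMs. Heckerman, Horvitz and Middleton [10] consider single-use evidence and give a heuristic for valuing blocks of it. Theorem 1 covers single-use experiments at every error level.

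**Adaptivity Gaps.** Exact stochastic halfspace evaluation has an adaptive 3-approximation [9]. The closest results to ours are the non-adaptive constant approximations that follow from Jiang et al. [8] and are given by Ghuge, Gupta and Nagarajan [7]. Their goal corresponds to always reproducing the answer obtained from all chunks. The critical scales in Lemma 3 and Algorithm 2, the doubling budgets, and the rich/poor terminology are adapted from these papers. Replaying a random path of the optimal strategy is a known device [11], and the swap in (3) is in the spirit of decoupling for tangent sequences [13]. Our main additions are the discounted potential and the lossless transfer of rare gains, which together preserve the error exactly.

## 7 Conclusion

For binary operations with conditionally independent evidence, one document order and class-specific thresholds match the error rates of any adaptive reader at a constant factor in cost. With slightly more error, a single efficiently computable order works for all targets. The best constant, and the exact dependence on the number of classes, remain open.

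## Appendix A: Proof of Theorem 2

By Lemma 1, it suffices to construct a mixture of prefix plans. By conditioning on the reader's coins, we may assume that the reader is deterministic. Let $\gamma$ be the set of chunks it reads and $o+c^*$ its cost, so that $C=o+\mathbb E c^*$. At every stage $T_j<R$, so a run with $c^*\le T_j$ does not call the oracle.

Since $c(B_j)\le(4L+2)T_j$, task $j$ costs at most $(8L+5)T_j$. If $e=0$, the reader always calls the oracle, and never stopping early costs $O(LC)$. So assume $e>0$, and set
$$\lambda=C/e,\qquad\theta=\exp(-m/4)=\delta^2/24.$$

**The Stopping Rule.** Let $r_j$ be the smaller of the two posteriors given the contents of $H_j$. Let $e_j$ be the probability that the reader errs, given those contents. Our plan stops with the likelier answer at the first $j\ge0$ with
$$(1-3\delta)r_j\le e_j\qquad\text{or}\qquad r_j\le\theta T_j/\lambda.\tag{4}$$
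For $j\ge1$, let $\mathcal R_j$ be the event that the plan is still running after stage $j$, and let $u_j=\Pr[\mathcal R_j]$. Put $u_0=1$ and $A=\sum_{j\ge0}T_ju_j$. We will show that
$$A\le12C/\delta.\tag{5}$$

This implies the theorem. The expected cost, including the oracle, is at most $2(8L+5)A$. Since $e_j$ is a martingale with mean $e$, the error is at most
$$\frac e{1-3\delta}+\frac{2\theta A}\lambda\le\Big(\frac1{1-3\delta}+\delta\Big)e\le(1+6\delta)e.$$

Write $\hat X(B)=(2Y-1)X_B$ for the evidence in $B$ toward the true label. Suppose an adaptive run reads fresh chunks with $\sum_ih_i^y(\beta)\le x$ on every path, and let $W$ be its total evidence toward the truth. Given $Y=y$, the ratio $\exp(-\beta W)/\prod_i(1-h_i^y(\beta))$ is a martingale with mean one. Hence
$$\mathbb E_y\exp(-\beta W)\ge1-x,\qquad\text{and also}\qquad\mathbb E_y\exp(-W)=1.\tag{6}$$

**Poor Stages.** Let $l\le j$ with stage $l$ poor, and condition on the contents of $H_j$. Cut the reader off just before $c^*$ would exceed $T_l$. The fresh chunks it reads have $\sum_ih_i^y(1/2)\le\delta^2/2$. By (6), its transcripts under the two labels have Hellinger affinity at least $1-\delta^2/2$. Their total variation distance is therefore at most $\delta$.

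Let $q_a$ be the conditional probability that the reader answers $a$ with $c^*\le T_l$. Then
$$e_j\ge\sum_ap_{1-a}\max(q_a-\delta,0)\ge r_j(q_0+q_1-2\delta).$$
By (4), a document that is still running has $q_0+q_1<1-\delta$.

Let $\mathcal N_j$ be the event that $c^*\le T_j$, but $c^*>T_l$ for every poor $l\le j$. This event is empty when $j$ is poor. Taking $l$ to be the last poor stage up to $j$ gives
$$\delta u_j\le\Pr[c^*>T_j]+\Pr[\mathcal R_j\cap\mathcal N_j].\tag{7}$$
If there is no such stage, (7) is trivial.

**Rich Stages.** Let $j$ be rich, condition on $Y=y$, and write $\beta=\beta_y\le1/4$. We need two tail bounds.

First, condition on the contents of $H_j$. Let $W$ be the fresh evidence collected by the reader when it is cut off at $T_j$. On $\mathcal N_j$, this equals $\hat X(\gamma\setminus H_j)$. The quantity
$$1-\exp(-\beta W)-\beta\big(1-\exp(-W)\big)$$
is nonnegative by the weighted AM–GM inequality. It has mean at most $\delta^2/2$ by (6), and it exceeds $1/2$ when $W>2/\beta$. Therefore
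$$\Pr[W>2/\beta]\le\delta^2.\tag{8}$$

Second, condition instead on the contents of $H_{j-1}$ and on a reader transcript with $c^*\le T_j$. The chunks of $B_j\setminus\gamma$ are fresh, and
$$\sum_{i\in B_j\setminus\gamma}h_i^y(2\beta)\ge(L-1)\delta^2/2=m.\tag{9}$$
So $V=\hat X(B_j\setminus\gamma)$ has $\mathbb E\exp(-2\beta V)\le\exp(-m)$. Markov's inequality gives
$$\Pr[V\le m/(4\beta)]\le\exp(-m/2)\le\delta^2.\tag{10}$$
The same bound holds for $\hat X(B_j)$ without conditioning on the transcript.

Let $O_j$ be the posterior odds of the true label given the chunks in $H_{j-1}\cup\gamma$. On $\mathcal N_j$, the odds given $H_j$ equal $O_j\exp(V-W)$. Outside the events in (8) and (10), we have $V-W\ge m-8\ge\ln(1/\theta)$. In that case, $O_j\ge\lambda/T_j$ forces a stop by (4).

When $T_j>\lambda$, we argue directly. A document that enters stage $j$ has odds greater than $\theta/2$ on the true label. If $\hat X(B_j)>m/(4\beta)\ge m$, these odds rise above $1/\theta$, and the document stops.

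Define $\mathcal B_j=\mathcal N_j\cap\{O_j<\lambda/T_j\}$ if $T_j\le\lambda$, and $\mathcal B_j=\varnothing$ otherwise. Combining the two cases with (7), every stage satisfies
$$\delta u_j\le\Pr[c^*>T_j]+2\delta^2u_{j-1}+\Pr[\mathcal B_j].\tag{11}$$

**Charging to the Reader's Errors.** We claim that $\sum_jT_j\Pr[\mathcal B_j]\le4\lambda e$. Documents on which the reader is wrong contribute at most $\sum_{T_j\le\lambda}T_j\,e\le2\lambda e$.

For the others, let $\Gamma_j$ be the posterior odds that the reader's answer is right, given the chunks in $H_{j-1}\cup\gamma$. Put $\xi_j=T_j\Gamma_j/\lambda$. When the reader is right, $\Gamma_j=O_j$. By Bayes' rule,
$$T_j\Pr[\text{right},\ \mathcal N_j,\ \xi_j<1]=\lambda\,\mathbb E[\xi_j;\ \text{wrong},\ \mathcal N_j,\ \xi_j<1].$$

Condition on the transcript and on the reader being wrong. The stages at which $\mathcal N_j$ holds form one interval of consecutive rich stages. Along this interval,
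$$\xi_{j+1}=2\xi_j\exp\big(-\hat X(B_j\setminus\gamma)\big).$$
Concavity gives $h_i^y(1/2)\ge h_i^y(2\beta_y)/2$. So by (9), each step multiplies the conditional expectation of $\sqrt{\xi_j}$ by at most $\sqrt2\exp(-m/2)\le1/2$. Starting from the first stage of the interval with $\xi_j<1$, the expected sum of $\sqrt{\xi_j}$ is therefore at most $2$. Since $\xi_j\le\sqrt{\xi_j}$ whenever $\xi_j<1$, these documents contribute at most $2\lambda e$. This proves the claim.

**Summing over Stages.** Multiply (11) by $T_j$ and sum over $j\ge1$:
$$\delta(A-o)\le2\,\mathbb Ec^*+4\delta^2A+4\lambda e.$$
Since $\delta\le1/8$ and $\lambda e=C$, this gives $\delta A/2\le6C$, which is (5). ∎
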